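# THE HIERARCHY OF HYPERBOLIC DECAY LAWS FOR TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong persistence with parameter $d\in(0,\frac12)$ can be expressed through the autocovariances, the random shock or inverted form coefficients, the partial autocorrelations, the cepstrum, the spectral density, or the autocovariances or partial autocorrelations of the dual series. For series whose spectral density has an integrable reciprocal, we determine which of these eight laws imply which. No two are equivalent. The dual of an antipersistent hyperbolic decay series whose spectral density vanishes exactly at the origin is strongly persistent, but the converse fails. For $|d|<\frac12$, necessary and sufficient conditions are obtained for the partial autocorrelations to satisfy $k\phi_k\to d$. For $0<d<\frac12$ this limit alone forces hyperbolic decay of the autocorrelations, and their exact asymptotic form is found.

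## 1. INTRODUCTION

Throughout, $Z_t$ is a real, purely nondeterministic stationary series with mean zero and unit innovation variance. Write $z=e^{i\lambda}$ and $\hat F(k)=\int Fz^{-k}$, where integrals and norms on the circle refer to $d\lambda/2\pi$. The spectral density $f$ is scaled so that the autocovariances are $\gamma(k)=\hat f(k)$. The random shock form is $Z_t=\psi(B)A_t$, where $\psi$ is outer, $\psi_0=1$ and $f=|\psi|^2$. Put
$$\psi(z)=\sum_{k\ge0}\psi_kz^k,\qquad \Pi(z)=\frac1{\psi(z)}=1-\sum_{k\ge1}\pi_kz^k,\qquad \log\psi(z)=\sum_{k\ge1}c_kz^k .$$
The partial autocorrelation at lag $k$ is $\phi_k$, and $\sigma_k^2$ is the error variance of the one-step linear predictor based on $k$ observations. We call $Z_t$ *invertible* if $1/f$ is integrable. It then has a *dual*, $\ddot Z_t=\Pi(B)A_t$, with spectral density $1/f$. Two dots mark quantities belonging to the dual.

Let $\mathrm{RV}(a)$ be the class of sequences asymptotic to $k^a\ell(k)$ for some positive slowly varying $\ell$. For $0<d<\frac12$, fractionally differenced white noise (Hosking, 1981) obeys all of the following laws.

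| Law | Statement |
|---|---|
| IACF | $-\ddot\gamma(k)\in\mathrm{RV}(-1-2d)$, and $\sum\ddot\gamma(k)z^k$ vanishes exactly at $\lambda=0$ |
| AR | $\pi_k\in\mathrm{RV}(-1-d)$, and $\Pi(z)$ vanishes exactly at $\lambda=0$ |
| PACF | $k\phi_k\to d$ |
| IPACF | $k\ddot\phi_k\to-d$ |
| CEP | $kc_k\to d$ |
| MA | $\psi_k\in\mathrm{RV}(d-1)$ |
| ACF | $\gamma(k)\in\mathrm{RV}(2d-1)$ |
| SDF | a version of $f$ satisfies $f(\lambda)\sim\lambda^{-2d}\ell(1/\lambda)$ as $\lambda\downarrow0$ |

IACF says that the dual is antipersistent. McLeod (1998, Theorems 1, 3, 5 and 6), working with pure powers, asserted that hyperbolic decay of the autocovariances carries over to the spectral density, to both sets of coefficients and to the dual series. The following theorem gives the relations which actually hold.

**Theorem 1.** *Let $0<d<\frac12$. For invertible series,*

*(a) IACF implies AR;*

*(b) AR implies PACF, IPACF, CEP and SDF;*

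*(c) each one of PACF, IPACF and CEP implies MA;*

*(d) MA implies ACF.*

*Every implication from one of the eight laws to another which is not obtained by composing these is false.*

Leaving SDF aside, the rule is that one law implies a different one precisely when its sequence decays strictly faster.

The relations among MA, ACF and SDF are reviewed by Pipiras and Taqqu (2017, Ch. 2). Part (d) is classical, and Gubner (2005) showed that ACF and SDF are not equivalent. When the $\pi_k$ are nonnegative, the passage from AR to MA is a strong renewal theorem (Doney, 1997). When the $c_k$ are nonnegative, the passage from CEP to MA is familiar from logarithmic combinatorial structures (Arratia, Barbour and Tavaré, 2003).

The law PACF has been studied by Inoue (2000, 2002, 2008) and Inoue and Kasahara (2004). Inoue (2008) proved it for fractional ARIMA models and for series satisfying matched asymptotics for both $\psi_k$ and $\pi_k$. He also derived it from ACF under monotonicity assumptions on these coefficients, which hold when $\gamma$ is completely monotone. He asked for a dictionary between the covariance and the partial autocorrelations. Chigansky and Kleptsyna (2025) treated fractional Gaussian noise by continuing its spectral density into the complex plane, and Cai (2026) studied the second-order term for that model. All of these results give sufficient conditions.

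In Section 2 we give conditions which are necessary as well. For example, let $(1-B)^dZ_t=X_t$ with $0<|d|<\frac12$, where $X_t$ has absolutely summable autocovariances $\gamma_X$ and a positive spectral density. Then
$$k\phi_k\to d\quad\Longleftrightarrow\quad\sum_{j=-\infty}^\infty\frac{j\,\gamma_X(j)}{k-d-j}\to0 .$$
Section 3 solves the inverse problem. If $k\phi_k\to d\in(0,\frac12)$, then with no further assumption
$$\frac{\gamma(k)}{\gamma(0)}\sim\frac{\Gamma(1-d)}{\Gamma(d)\Gamma(1-2d)}\;\frac1k\prod_{j=1}^k\frac{1+\phi_j}{1-\phi_j}.$$
Section 4 proves parts (a) and (b), and Section 5 supplies the counterexamples.

We use Potter's bounds, Karamata's theorems and the monotone density theorem as given in Bingham, Goldie and Teugels (1987, Ch. 1). Constants $C$ may depend on the series.

## 2. PARTIAL AUTOCORRELATIONS

In this section $|d|<\frac12$. For an invertible series put $s=\bar\psi/\psi$, which has modulus one and real Fourier coefficients. For $k\ge1$ let
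$$\beta_k=-\hat s(k)=\sum_{j\ge0}\psi_j\pi_{j+k}=-\operatorname{cov}(\ddot Z_{t+k},Z_t).$$
This is the sequence used by Inoue and Kasahara. A superscript $0$ refers to fractionally differenced white noise, for which $\psi^0=(1-z)^{-d}$ and
$$\phi^0_k=\frac d{k-d},\qquad s^0=e^{id(\lambda-\pi)}\ \ (0<\lambda<2\pi),\qquad \hat s^0(k)=-\frac{\sin\pi d}{\pi(k-d)}.\tag{1}$$
The first formula is due to Hosking (1981). Define
$$u_k=c_k-\frac dk,\qquad x_k=ku_k,\qquad u=\sum_{k\ge1}u_kz^k=\log\frac{\psi}{\psi^0},\qquad L(n)=\exp\sum_{k\le n}u_k .$$

Call a sequence $a_k$ *negligible* if $\sum_{|k|\ge n}|a_k|^2=o(1/n)$, and *moderate* if this sum is $O(1/n)$. The same words apply to a function through its Fourier coefficients. Let $\Delta_hF=F(\cdot+h)-F$ and $D=\Delta_h+\Delta_{-h}$.

By Parseval's identity and summation over dyadic blocks, $F$ is negligible if and only if $\|\Delta_hF\|_2^2=o(h)$. This is also equivalent to $\sum_{|k|\le n}|k\hat F(k)|^2=o(n)$. In that case
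$$\sum_{n\le|k|\le2n}|\hat F(k)|=o(1),\qquad\sum_{|k|\le n}|k\hat F(k)|=o(n).$$
The same statements hold for moderate functions with $O$ in place of $o$. Comparison with the Fejér means then shows that a bounded moderate function has uniformly bounded Fourier partial sums.

**Lemma 1.** *If $k\phi_k\to d$, then $Z_t$ is invertible, $u$ is negligible, and*
$$L(n)\sim\prod_{k\le n}\frac{1-\phi_k^0}{1-\phi_k}.\tag{2}$$

**Proof.** On the circle the Durbin–Levinson recursion reads $\Phi_0=1$, $\Phi_n=\Phi_{n-1}-\phi_nz^n\bar\Phi_{n-1}$. The polynomial $\Phi_n$ has no zeros in the closed disc, and $\sigma_n^2/|\Phi_n|^2$ has the same Fourier coefficients as $f$ up to order $n$ (Simon, 2005, Ch. 1). Fix $\kappa\in(|d|,\frac12)$. The recursion gives
$$|\Phi_n/\Phi_m|^{\pm1}\le C(n/m)^\kappa,\qquad1\le m\le n.\tag{3}$$
From now on $m$ and $n$ are powers of two, $s_n=\Phi_n/\bar\Phi_n$, and a prime means $d/d\lambda$.

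*Step 1: one block of the recursion.* For $m\le j\le2m$ we have $\Phi_j=P_j\Phi_m+Q_j\bar\Phi_m$, where $P_m=1$, $Q_m=0$ and
$$P_j=P_{j-1}-\phi_jz^j\bar Q_{j-1},\qquad Q_j=Q_{j-1}-\phi_jz^j\bar P_{j-1}.$$
These are polynomials in $z$ of degree at most $j$. Let $t_j$ be the largest modulus of a coefficient of $P_j-1$ or $Q_j$. Summing the recursions gives $t_j\le C/m+(C/m)\sum_{m\le l<j}t_l$, so $t_j=O(1/m)$. The coefficients of $P_j-P_j^0$ and $Q_j-Q_j^0$ satisfy the same inequality with first term $o(1/m)$, so they are uniformly $o(1/m)$.

Write $P=P_{2m}$ and $Q=Q_{2m}$. Then $P$ and $Q$ are uniformly bounded, and
$$\|P-1\|_2+\|Q\|_2\le Cm^{-1/2},\quad\|P'\|_2+\|Q'\|_2\le Cm^{1/2},\quad\|P'\|_\infty+\|Q'\|_\infty\le Cm .$$
Moreover $P-P^0$ and $Q-Q^0$ are $o(1)$ uniformly and $o(m^{-1/2})$ in $L^2$. The factors $\phi^0_j\bar P^0_{j-1}$ are $O(1/m)$ with increments $O(1/m^2)$, so summation by parts gives $|Q^0|\le C/(1+m|\lambda|)$.

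The recursions also give $|P|^2-|Q|^2=\prod_{m<j\le2m}(1-\phi_j^2)$. When $|w|=1$, the $j$th step multiplies $|P_jw+Q_j|$ by a factor between $1-|\phi_j|$ and $1+|\phi_j|$. Hence for large $m$
$$|Pw+Q|=|\bar P+\bar Qw|\ge2^{-\kappa},\qquad|w|=1.\tag{4}$$

*Step 2: invertibility.* Since $\Phi_{2m}/\Phi_m=P+Q\bar s_m$, eq. (3) gives $\|\Phi_{2m}^{\pm1}-\Phi_m^{\pm1}\|_2\le Cm^{\kappa-1/2}$. So $1/\Phi_m$ and $\Phi_m$ converge in the Hardy space $H^2$. The limits are reciprocal and therefore outer. Since $\sigma_m^2\to1$, the first has squared modulus $f$. The limits are thus $\psi$ and $\Pi$, and $1/f$ is integrable.

*Step 3: a derivative bound.* We have $s_{2m}=(Ps_m+Q)/(\bar P+\bar Qs_m)$. Differentiation gives
$$|s_{2m}'|\le|\Phi_m/\Phi_{2m}|^2|s_m'|+C(|P'|+|Q'|).\tag{5}$$
Iterating, with $P$ and $Q$ depending on $m$,
$$|s_n'|\le C|\Phi_2/\Phi_n|^2+C\sum_{m<n}|\Phi_{2m}/\Phi_n|^2(|P'|+|Q'|).$$
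If $q$ is a polynomial of degree at most $2m\le n$, then $\|q\Phi_{2m}/\Phi_n\|_2\le C\|q\|_2$. This is trivial for $n=2m$. For $n\ge4m$ it follows from (3) and the agreement of Fourier coefficients, which gives
$$\sigma_n^2\int|q\Phi_{2m}/\Phi_n|^2=\sigma_{4m}^2\int|q\Phi_{2m}/\Phi_{4m}|^2 .$$
Use this estimate for one factor $|\Phi_{2m}/\Phi_n|$ and (3) for the other. Then
$$\|s_n'\|_2\le C\sum_{m<n}(n/m)^\kappa m^{1/2}\le Cn^{1/2}.$$
Now $|s_n'|=2|\operatorname{Im}(\log\Phi_n)'|$, and $\log\Phi_n$ has only positive frequencies. Therefore $\|(\log\Phi_n)'\|_2\le Cn^{1/2}$.

*Step 4: comparison near the origin.* Since $4^\kappa<2$, eqs. (4) and (5) give $\|s'_m\|_\infty\le Cm$. Both $s_m$ and $s_m^0$ equal one at $\lambda=0$, so $|s_m-s^0_m|\le Cm|\lambda|$.

By (4), the map $w\mapsto(Pw+Q)/(\bar P+\bar Qw)$ has Lipschitz constant at most $4^\kappa$ on the circle. Hence $|s_{2m}-s^0_{2m}|\le4^\kappa|s_m-s_m^0|+o(1)$ uniformly in $\lambda$. Applying this $J$ times, with $J$ fixed,
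$$|s_m-s_m^0|\le C(4^\kappa/2)^Jm|\lambda|+o(1).$$
So $s_m-s_m^0\to0$ uniformly on $|\lambda|\le R/m$ for every $R$. With the bound on $Q^0$ this gives $\|Q^0(s_m-s^0_m)\|_2=o(m^{-1/2})$. Consequently
$$\|\Phi_{2m}/\Phi_m-\Phi^0_{2m}/\Phi^0_m\|_2=o(m^{-1/2}).$$
For large $m$ the logarithms of both ratios have modulus less than one, so they satisfy the same estimate.

*Step 5: conclusion.* Let $F_n=\log(\Phi_n^0/\Phi_n)$. We have shown that $\|F_n-u\|_2=o(n^{-1/2})$ and $\|F_n'\|_2\le Cn^{1/2}$. For each fixed $K$ it follows that
$$\Big(Kn\sum_{k>Kn}u_k^2\Big)^{1/2}+\Big|\log\frac{\Phi_n^0(1)}{\Phi_n(1)}-\sum_{k\le Kn}u_k\Big|\le CK^{-1/2}+o(1).$$
As $K$ is arbitrary, $u$ is negligible. Then $\sum_{n<k\le Kn}|u_k|\to0$, and (2) follows for powers of two because $\Phi_n(1)=\prod_{k\le n}(1-\phi_k)$. Both sides of (2) change by a factor $1+o(1)$ between $n$ and $2n$, so it holds in general. ◇

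To pass from mean square estimates to individual coefficients we use the truncated convolution
$$(F\star\xi)_k=\sum_{|j|\le k/2}\hat F(j)\,\xi_{k-j}.$$
The next lemma is an elementary form of paralinearization (Bony, 1981).

**Lemma 2.** *Let $v$ be negligible with bounded real part, and suppose that $\int_{|\lambda|\le h}|v|^2=o(h)$. Put $F=s^0e^v$, $\xi_k=k\hat v(k)$ and $\eta_k=k\{\hat F(k)-\hat s^0(k)\}$. Then $F-s^0$ is negligible and, as $k\to+\infty$,*
$$\eta_k=(F\star\xi)_k+o(1),\qquad\xi_k=(F^{-1}\star\eta)_k+o(1).\tag{6}$$

**Proof.** Let $\omega$ be the periodic function equal to $id(\lambda-\pi)$ on $(0,2\pi)$. It is bounded, and for $h<|\lambda|\le\pi$ we have $|\Delta_{\pm h}\omega|\le h$ and $D\omega=0$. Since $|F-s^0|\le C\min(1,|v|)$,
$$\|(F-s^0)\Delta_{\pm h}\omega\|_2^2=o(h),\qquad\|(F-s^0)D\omega\|_1=o(h).$$
From $\Delta_hF=F(e^{\Delta_h\omega+\Delta_hv}-1)$ we get $|\Delta_h(F-s^0)|\le C|\Delta_hv|+|F-s^0||\Delta_h\omega|$. So $F-s^0$ is negligible, and $F$ and $F^{-1}$ are bounded and moderate.

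With $E(t)=e^t-1-t$,
$$D(F-s^0)-F\,Dv=(F-s^0)D\omega+\sum_\pm\{FE(\Delta_{\pm h}\omega+\Delta_{\pm h}v)-s^0E(\Delta_{\pm h}\omega)\}.\tag{7}$$
The expression in braces is at most $C|\Delta v|(|\Delta\omega|+|\Delta v|)+C|F-s^0||\Delta\omega|^2$ in modulus, where $\Delta=\Delta_{\pm h}$. Thus (7) has $L^1$ norm $o(h)$. Take $h=\pi/k$ and compare the $k$th Fourier coefficients:
$$\hat F(k)-\hat s^0(k)=\sum_j\hat F(j)\cos^2\Big(\frac{\pi j}{2k}\Big)\hat v(k-j)+o(1/k).$$
The terms with $|j|>k/2$ contribute $O(k^{-1/2})\|Dv\|_2=o(1/k)$. In the others $k\cos^2(\pi j/2k)/(k-j)=1+O(|j|/k)$, and by the Cauchy–Schwarz inequality $\sum_{|j|\le k/2}|j\hat F(j)\xi_{k-j}|=o(k)$. This proves the first relation. The second follows in the same way after dividing (7) by $F$. ◇

Suppose that $u$ is negligible and take $v=\bar u-u=-2i\sum u_k\sin k\lambda$. The terms with $k\le1/h$ sum to $o(1)$ uniformly on $|\lambda|\le h$, and the remaining sum has squared norm $o(h)$. So Lemma 2 applies with $F=s$. Hence $s-s^0$ is negligible, and $y_k=k(\beta_k-\beta_k^0)$ satisfies
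$$y_k=(s\star x)_k+o(1),\qquad x_k=(\bar s\star y)_k+o(1).\tag{8}$$

The next lemma rests on the representation of Inoue (2008); see also Bingham, Inoue and Kasahara (2012). We derive the form that is needed.

**Lemma 3.** *If $Z_t$ is invertible and $\beta_k-\beta_k^0$ is negligible, then $\phi_k-\phi_k^0=\beta_k-\beta_k^0+o(1/k)$.*

**Proof.** Suppose that $\sum_{l\ge n}a_l^2\le\epsilon^2/(n+1)$ for all $n\ge0$. Then the matrix $(a_{i+j})_{i,j\ge0}$ has norm at most $C\epsilon$. Indeed, apply its lower triangular part to a vector $w$. By Minkowski's inequality, the entries with $2^p\le i+1<2^{p+1}$ have norm at most $\epsilon2^{-p/2}\sum_{j<2^{p+1}}|w_j|$. By Hardy's inequality, the squares of these bounds sum to at most $C\epsilon^2\|w\|^2$. The upper part is handled by transposition.

Let $H=(\beta_{k+i+j})_{i,j\ge0}$ and $b=He_0$, where $e_0=(1,0,0,\dots)$. It follows that $\|H-H^0\|\to0$ as $k\to\infty$. Hilbert's inequality gives $\|H^0\|\le|\sin\pi d|<1$ for $k\ge2$. Also $\|b^0\|=O(k^{-1/2})$ and $\|b-b^0\|=o(k^{-1/2})$.

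Represent $Z_t$ by $z^{-t}$ in $L^2(f)$. The innovation $A_t$ becomes $z^{-t}/\psi$, and the backward innovation $\tilde A_t$ becomes $z^{-t}/\bar\psi$. The variables $A_{k+i}$ and $\tilde A_{-j}$, $i,j\ge0$, are orthogonal to $Z_1,\dots,Z_{k-1}$. Any variable orthogonal to all of them lies in the closed spans of both $\{Z_t:t<k\}$ and $\{Z_t:t>0\}$. Since $1/f$ is integrable, convergence in $L^2(f)$ implies convergence in $L^1$. Comparing Fourier coefficients, such a variable is a combination of $Z_1,\dots,Z_{k-1}$.

These innovations therefore span the orthogonal complement of $Z_1,\dots,Z_{k-1}$. Their covariance matrix is $\left(\begin{smallmatrix}I&-H\\-H&I\end{smallmatrix}\right)$, which is invertible for large $k$. Their covariances with $Z_k$ and $Z_0$ are $(e_0,0)$ and $(0,e_0)$. The correlation between the two residuals is thus
$$\phi_k=\frac{\langle H(I-H^2)^{-1}e_0,e_0\rangle}{\langle(I-H^2)^{-1}e_0,e_0\rangle}=\frac{\beta_k+\langle H(I-H^2)^{-1}b,b\rangle}{1+\langle(I-H^2)^{-1}b,b\rangle}.\tag{9}$$
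So $\phi_k=\beta_k+\langle H(I-H^2)^{-1}b,b\rangle+O(k^{-3/2})$. The middle term changes by $o(1/k)$ when $H,b$ are replaced by $H^0,b^0$. ◇

**Theorem 2.** *For $|d|<\frac12$ the following are equivalent:*

*(i) $k\phi_k\to d$;*

*(ii) $Z_t$ is invertible and $k\operatorname{cov}(\ddot Z_{t+k},Z_t)\to-\pi^{-1}\sin\pi d$;*

*(iii) $Z_t$ is invertible, $u$ is negligible and $(s\star x)_k\to0$.*

**Proof.** Given invertibility, (ii) says that $y_k\to0$. This makes $\beta_k-\beta^0_k$ negligible, so (ii) implies (i) by Lemma 3. By (8), (iii) implies (ii). Finally assume (i). By Lemma 1 the series is invertible and $u$ is negligible, so $s-s^0$ is negligible. Lemma 3 gives $y_k\to0$, and (8) gives (iii). ◇

For fractionally integrated series the criterion becomes linear. Let $W$ be the algebra of functions with $\|T\|_W=\sum|\hat T(j)|<\infty$.

**Lemma 4.** *Let $u$ be negligible, let $F$ be bounded and moderate, and let $T\in W$ be moderate. If $(F\star x)_k\to0$, then $((TF)\star x)_k\to0$.*

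**Proof.** Put $Y=\sum_{|l-k|\le k/2}x_lz^l$, so that $\|Y\|_2=o(k^{1/2})$ and
$$((TF)\star x)_k=\sum_j\hat T(j)\,\widehat{FY}(k-j).$$
The terms with $|j|>k/4$ contribute $O(k^{-1/2})\|FY\|_2=o(1)$. For $|j|\le k/4$, the sums $\widehat{FY}(k-j)$ and $(F\star x)_{k-j}$ differ only in products $\hat F(i)x_l$ with $|i|>k/4$ and $l\le2k$. Their difference is therefore uniformly $o(1)$. Since $T\in W$, the result follows. ◇

**Theorem 3.** *Let $0<|d|<\frac12$ and $f=|1-z|^{-2d}f_X$, where $f_X=\sum\gamma_X(j)z^j$ belongs to $W$ and is positive everywhere. Then $k\phi_k\to d$ if and only if*
$$\sum_{j=-\infty}^\infty\frac{j\,\gamma_X(j)}{k-d-j}\to0\quad\text{as }k\to+\infty.\tag{10}$$

**Proof.** Put $w=s^0\{f_X-f_X(0)\}$. By (1), $\hat w(k)$ is $\hat s^0(k)$ times the sum in (10). So (10) says that $k\hat w(k)\to0$.

We first show that either condition makes $u$ negligible. For $k\phi_k\to d$ this is Lemma 1. Assume (10). Since $\log f_X=u+\bar u$, it suffices to prove that $f_X$ is negligible. Let $\zeta_j$ equal one for $j\le n/4$, equal zero for $j\ge n/2$, and be linear in between. For $n\le k\le2n$,
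$$\gamma_X(k)=\sum_j\hat s^0(j-k)(1-\zeta_j)\hat w(j)+\sum_j\hat s^0(j-k)\zeta_j\hat w(j).$$
Because $|s^0|=1$, the first sum has squared $\ell^2$ norm in $k$ at most $\sum_{j>n/4}|\hat w(j)|^2=o(1/n)$.

The second sum is $\int w\bar K$, where $\hat K(j)=\hat s^0(j-k)\zeta_j$. These coefficients are $O((n+|j|)^{-1})$ and their differences are $O((n+|j|)^{-2})$, so $\|(1+n|\lambda|)K\|_2\le Cn^{-1/2}$. Since $w$ is bounded and tends to zero at the origin, $\|w/(1+n|\lambda|)\|_2=o(n^{-1/2})$. The second sum is thus uniformly $o(1/n)$, and $f_X$ is negligible.

Now apply Lemma 2 with $v=\log\{f_X/f_X(0)\}$. Here $\xi=x$ and $F-s^0=w/f_X(0)$, so (10) is equivalent to $(F\star x)_k\to0$. By the Wiener–Lévy theorem $u\in W$, so $s/F$ and $F/s$ are moderate members of $W$. Lemma 4 and Theorem 2 complete the proof. ◇

The terms of (10) with $|j-k|>k/2$ contribute $o(1)$ by dominated convergence. Hence, in the setting of Theorem 3, $\gamma_X(k)=o(1/(k\log k))$ suffices for $k\phi_k\to d$.

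The $o$ cannot be replaced by $O$. Take $\gamma_X(j)=\epsilon/(|j|\log|j|)$ for $4^n-2^n\le|j|<4^n$, $n\ge1$, and zero at the other nonzero lags, with $\epsilon>0$ small. The sum in (10) then tends to $\epsilon/2$ along $k=4^n$.

## 3. STRONG PERSISTENCE

Now let $0<d<\frac12$. If $a_k\in\mathrm{RV}(p)$ and $b_k\in\mathrm{RV}(q)$, with $p>-1$ and $p+q<-1$, then Potter's bounds and dominated convergence give
$$\sum_{j\ge0}a_jb_{k+j}\sim ka_kb_k\int_0^\infty t^p(1+t)^q\,dt.\tag{11}$$
Applied to $\gamma(k)=\sum\psi_j\psi_{k+j}$, this proves part (d) of Theorem 1.

**Lemma 5.** *Let $a=d/2$ and suppose that*
$$\epsilon_k:=k^{-a}\sum_{j=1}^k|x_j|(k-j+1)^{a-1}\to0.\tag{12}$$
*Then $L$ is slowly varying and*
$$\psi_k\sim k^{d-1}L(k)/\Gamma(d).\tag{13}$$

**Proof.** By (12), $\sum_{j\le k}|x_j|=o(k)$. Hence $L$ is slowly varying and $\sum_ju_je^{-j/k}-\sum_{j\le k}u_j\to0$. This gives $\psi(e^{-1/k})\sim k^dL(k)$.

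Put $\Psi_k=\psi_0+\dots+\psi_k$ and $M_k=\max_{j\le k}(j+1)^{1-a}|\psi_j|$. Then $M_k\to\infty$, since otherwise $\psi(e^{-1/k})=O(k^a)$. The identity $k\psi_k=\sum_{j=1}^kjc_j\psi_{k-j}$ gives
$$|k\psi_k-d\Psi_{k-1}|\le\epsilon_kk^aM_{k-1}.$$
At an index with $M_k>M_{k-1}$ we have $k|\psi_k|\ge(1-o(1))k^aM_{k-1}$. So the inequality
$$k^aM_{k-1}\le|\Psi_{k-1}|\tag{14}$$
holds for arbitrarily large $k$.

Suppose that (14) holds at a sufficiently large $k$. Then $|k\psi_k/\Psi_{k-1}-d|\le\epsilon_k$. Hence $\Psi_k/\Psi_{k-1}\ge(1+1/k)^a$ and $(k+1)|\psi_k|\le|\Psi_k|$. Together these give (14) at $k+1$.

By induction $k\psi_k/\Psi_{k-1}\to d$, and the $\psi_k$ eventually have one sign. The sign is positive because $\psi(e^{-1/k})\to+\infty$. Karamata's Tauberian theorem gives $\Psi_k\sim k^dL(k)/\Gamma(1+d)$, and (13) follows. ◇

**Theorem 4.** *Let $0<d<\frac12$. Each of PACF, IPACF and CEP implies (13), and hence MA and ACF. Under PACF,*
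$$\frac{\gamma(k)}{\gamma(0)}\sim\frac{\Gamma(1-d)}{\Gamma(d)\Gamma(1-2d)}\;\frac1k\prod_{j=1}^k\frac{1+\phi_j}{1-\phi_j}.\tag{15}$$

**Proof.** CEP says that $x_k\to0$, which gives (12). Under PACF, Theorem 2 shows that $u$ is negligible and $y$ is bounded. Let $1\le m\le k/8$. By (8), for $k-m<l\le k$,
$$x_l=\sum_{|j|\le m}\hat s(-j)y_{l-j}+O(\log(k/m)),$$
since each dyadic range of $j$ beyond $m$ contributes $O(1)$. The Fourier partial sums of $\bar s$ are uniformly bounded. So, on this range of $l$, the displayed convolution has $\ell^2$ norm $O(m^{1/2})$. Therefore
$$\sum_{k-m<l\le k}|x_l|\le Cm\log(k/m).$$
For small fixed $\tau$, summation over dyadic $m$ shows that the terms with $k-j<\tau k$ contribute at most $C\tau^a\log(1/\tau)$ to $\epsilon_k$. The other terms contribute $o(1)$, because $\sum_{j\le k}|x_j|=o(k)$. This proves (12).

The argument did not use the sign of the limit of $k\phi_k$. Under IPACF it applies to the dual with parameter $-d$, for which $\ddot x=-x$.

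Finally assume PACF. By (11) and (13), $\gamma(k)\sim\gamma^0(k)L(k)^2$. Since $\gamma(0)=\prod_j(1-\phi_j^2)^{-1}$, eq. (2) shows that
$$\frac{\gamma(k)}{\gamma(0)}\prod_{j\le k}\frac{1-\phi_j}{1+\phi_j}\sim\frac{\gamma^0(k)}{\gamma^0(0)}\prod_{j\le k}\frac{j-2d}j\sim\frac{\Gamma(1-d)}{\Gamma(d)}k^{2d-1}\frac{k^{-2d}}{\Gamma(1-2d)}.$$
This is (15). ◇

Eq. (15) is a long memory counterpart of the identity $\sum_k\gamma(k)/\gamma(0)=\prod_j(1+\phi_j)/(1-\phi_j)$. Dębowski (2007) proved that identity for absolutely summable partial autocorrelations.

## 4. DUALITY

If $b_k\sim k^{-1-\alpha}\ell(k)$ with $0<\alpha<1$, dominated convergence gives, as $\lambda\downarrow0$,
$$\sum_{k\ge1}b_k(1-z^k)\sim\lambda^\alpha\ell(1/\lambda)\int_0^\infty\frac{1-e^{it}}{t^{1+\alpha}}dt=\lambda^\alpha\ell(1/\lambda)\frac{\Gamma(1-\alpha)}\alpha e^{-i\pi\alpha/2}.\tag{16}$$
The last constant has nonzero real and imaginary parts. The next lemma needs no monotonicity of the coefficients.

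**Lemma 6.** *Let $U$ be positive, continuous and regularly varying with index $-\alpha$, where $0<\alpha<1$. Let $g$ be continuous with real Fourier coefficients $\hat g(j)=O(U(|j|)/|j|)$. Suppose that $g\ne0$ for $0<|\lambda|\le\pi$ and that $|g(\lambda)|\sim U(1/|\lambda|)$ at the origin. If $f=|g|^p|1-z|^q$ with $d=-(p\alpha+q)/2\in(0,\frac12)$, then $Z_t$ is invertible and obeys CEP, PACF and IPACF.*

**Proof.** The series is invertible because $1/f$ is bounded. Put $F=\log|g|$, $v_k=k\hat F(k)$ and $\delta=\alpha/2$. We shall show that
$$v_k\to-\alpha/2,\qquad|v_l-v_k|\le C(|l-k|/k)^{\delta/3}\quad(|l-k|\le k/2).\tag{17}$$

Let $M\ge1$ be a power of two and $0<h\le1/(2M)$. The part of $g$ with frequencies $|j|\le M$ has derivative $O(MU(M))$. For the rest use Parseval's identity and $\min(1,j^2h^2)\le|jh|^{1+2\delta}$. Karamata's theorem then gives
$$\int_{|\lambda|\le5/M}|\Delta_{\pm h}g|^2\le CU(M)^2h(Mh)^{2\delta}.\tag{18}$$

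Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $\chi_1=1-\chi(\lambda)$, and $\chi_M=\chi(M\lambda/2)-\chi(M\lambda)$ for $M\ge2$. Within distance $1/(2M)$ of the support of $\chi_M$, the ratio $|g|/U(M)$ lies between two positive constants.

By (18), the function $T=\chi_M/g$ therefore satisfies
$$\|T\|_2^2\le CU(M)^{-2}M^{-1},\qquad\|\Delta_hT\|_2^2\le CU(M)^{-2}h(Mh)^{2\delta}.$$
The first bound gives $\sum_{|j|<M}|\hat T(j)|\le C/U(M)$. The second gives $\sum_{n\le|j|<2n}|\hat T(j)|\le C(M/n)^\delta/U(M)$ for $n\ge M$. Thus $\|T\|_W\le C/U(M)$.

When $|1+w|$ is bounded below, $\log|1+w|=\operatorname{Re}w+O(|w|^2)$. So by (18), $\chi_MDF$ differs from $\operatorname{Re}(T\,Dg)$ by $O(h(Mh)^{2\delta})$ in $L^1$. Every Fourier coefficient of $Dg$ is $O(hU(1/h))$, and $U(1/h)/U(M)\le C(Mh)^\delta$. Hence every Fourier coefficient of $\chi_MDF$ is $O(h(Mh)^\delta)$. Sum over $M\le N$, where $N$ is a power of two with $Nh\le\frac12$. Uniformly in $l$,
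$$-4\sin^2(lh/2)\hat F(l)=\int\chi(N\lambda)\,DF\,z^{-l}+O(h(Nh)^\delta).\tag{19}$$

Take $h=\pi/k$, $l=k$ and $\tau/2<Nh\le\tau$, with $\tau$ small and fixed. Subtract from (19) the same formula for $(1-z)^\alpha$, for which $v_k=-\alpha/2$. The function $F-\alpha\log|1-z|$ equals $\log\ell(1/|\lambda|)$ for a slowly varying $\ell$. For every fixed $R$, Potter's bounds give
$$\int_{|\lambda|\le Rh}|\log\ell(1/|\lambda|)-\log\ell(1/h)|=o(h).$$
Since $D$ annihilates constants, $v_k+\alpha/2=o(1)+O(\tau^\delta)$. This proves the first part of (17).

Next let $m=|l-k|\in[1,k/2]$, still with $h=\pi/k$. Potter's bounds give $\int_{|\lambda|\le3/N}|F-\log U(N)|\le C/N$. Also $|z^{-l}-z^{-k}|\le2m/N$ on the support of $\chi(N\lambda)$. Comparing (19) at $l$ and at $k$,
$$|v_l-v_k|\le C\{m/k+km/N^2+(N/k)^\delta\}.$$
For large $k$, let $N$ be the largest power of two not exceeding $k^{2/3}m^{1/3}/(2\pi)$. This completes the proof of (17).

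Now $kc_k=pv_k-q/2$. So $x_k\to0$, which is CEP, and $x$ satisfies the Hölder bound in (17). Write
$$(s\star x)_k=x_k\sum_{|j|\le k/2}\hat s(j)+\sum_{|j|\le k/2}\hat s(j)(x_{k-j}-x_k).$$
Since $u$ is negligible, $s$ is moderate, and the first term tends to zero. In the second, the range $|j|\le\tau k$ contributes $O(\tau^{\delta/3})$ and the rest contributes $o(1)$. So $(s\star x)_k\to0$, and likewise $(\bar s\star x)_k\to0$. Apply Theorem 2 to the series and to its dual. ◇

**Theorem 5.** *For an invertible series and $0<d<\frac12$, IACF implies AR, and AR implies PACF, IPACF, CEP and SDF.*

**Proof.** Under AR we have $\Pi=\sum\pi_k(1-z^k)$, and (16) gives SDF. Lemma 6 applies with $g=\Pi$, $\alpha=d$, $p=-2$ and $q=0$.

Under IACF we have $1/f=-2\operatorname{Re}\sum_{k\ge1}\ddot\gamma(k)(1-z^k)$. By (16), Lemma 6 applies with $g=1/f$, $\alpha=2d$, $p=-1$ and $q=0$. So CEP holds, and MA follows from Theorem 4. Since $\Pi=\bar\psi/f$,
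$$\pi_k=-\sum_{j\ge0}\psi_j\ddot\gamma(k+j).$$
(Vigon (2002) used the analogous identity for ladder heights.) By (11), $\pi_k\in\mathrm{RV}(-1-d)$. Finally $|\Pi|^2=1/f$, so $\Pi$ vanishes exactly at the origin. ◇

If $-\ddot\gamma(k)\sim k^{-1-2d}\ell(k)$ in this proof, then applying (16) to both $\Pi$ and $1/f$ shows that $L^2\ell$ has a positive limit. Thus a pure power in IACF produces pure powers in AR, MA, ACF and SDF.

The next theorem gives conditions on the autocovariances of $Z_t$ itself. Let $g_Z(n)$ be the generalized variance, the covariance determinant of $n$ consecutive observations.

**Theorem 6.** *Suppose that either*

*(a) $-\frac12<d<0$, $-\gamma(k)\in\mathrm{RV}(2d-1)$, and $f$ vanishes exactly at the origin; or*

*(b) $0<d<\frac12$, $\gamma(k)\in\mathrm{RV}(2d-1)$ is eventually convex, and $f$ has no zeros.*

*Here $f$ is the version which is continuous away from the origin, and also at the origin in case (a). Then*
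$$k\phi_k\to d,\qquad k\ddot\phi_k\to-d,\qquad\sigma_k^2-1\sim d^2/k,\qquad\log g_Z(n)\sim d^2\log n.$$

**Proof.** In case (a), eq. (16) shows that $1/f$ is integrable. The dual obeys IACF with parameter $|d|$, so the first two limits follow from Theorem 5.

In case (b), the monotone density theorem gives $b_k=\gamma(k-1)-\gamma(k)\in\mathrm{RV}(2d-2)$. The function
$$g=(1-z)f=\sum_{k\ge1}b_k(z^{1-k}-z^k)=2i\operatorname{Im}\sum_{k\ge1}b_k(1-z^k)+O(|\lambda|)$$
is continuous. By (16), Lemma 6 applies with $\alpha=1-2d$, $p=1$ and $q=-1$.

The remaining statements follow from $\sigma_k^2=\prod_{j>k}(1-\phi_j^2)^{-1}$ and $g_Z(n)=\prod_{k<n}\sigma_k^2$. ◇

Theorem 6 covers fractional Gaussian noise for every Hurst parameter other than $\frac12$. Part (b) replaces complete monotonicity by eventual convexity, and part (a) needs no condition on the shape of $\gamma$.

## 5. COUNTEREXAMPLES

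Fix $0<d<\frac12$. Each series below is invertible.

**Example 1: AR does not imply IACF.** Let $a=3d/2$ and $\Pi=(1-z)^d\theta(z)$, where $\theta(z)=\frac12\{1+(1+z)^a\}$. On the closed disc $\operatorname{Re}\theta\ge\frac12$, and the coefficients of $\theta$ are $O(k^{-1-a})$. Splitting the convolution at $k/2$ gives $\pi_k\sim\theta(1)\pi_k^0$, so AR holds.

Near $\lambda=\pi$, the function $|\theta|^2-\frac14$ has exact order $|\lambda-\pi|^a$. But IACF would make $1/f$ Hölder continuous of every order below $2d$.

**Example 2: none of CEP, PACF and IPACF implies another.** For $\nu=0,1,-1$ let $S_\nu=(s^0)^\nu$ and $N_\nu(q)=\sup_j|\widehat{S_\nu q}(j)|$, so that $N_\nu(q)\le\|q\|_2$. Fix two different indices $\nu$ and $\mu$. The function $w=S_\mu/S_\nu$ has a jump at the origin, so $w\notin W$.

Let $p$ have coefficients $n^{-1}\operatorname{sgn}\hat w(-j)$ on a long finite range of $j$ and zero elsewhere. If the range is long enough, $N_\nu(p/S_\nu)\le1/n$ and $N_\mu(p/S_\nu)\ge n+1$. A suitable Fourier partial sum $q_n$ of $p/S_\nu$, of degree $m_n$, has real coefficients and satisfies
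$$N_\nu(q_n)\le2/n,\qquad N_\mu(q_n)\ge n .$$
Choose integers $k_n\ge\max(10m_n,\,10k_{n-1},\,4^n\|q_n\|_W^2)$, and define $x$ by
$$\sum_kx_kz^k=\sum_nz^{k_n}q_n(z).$$
Then $u\in W$ and $\sum_{k\le K}x_k^2=o(K)$. So $\psi=\psi^0e^u$ defines an invertible series with $u$ negligible. By Theorem 2 and Lemma 4, the laws CEP, PACF and IPACF are equivalent to $(S_r\star x)_k\to0$ for $r=0,1,-1$ respectively.

The interval $[k/2,3k/2]$ meets at most one block $[k_n-m_n,k_n+m_n]$. If it meets none, $(S_r\star x)_k=0$. If it meets the $n$th, then $k\ge k_n/2$, and the Cauchy–Schwarz inequality gives
$$(S_r\star x)_k=\widehat{S_rq_n}(k-k_n)+O(2^{-n}).$$
This case includes all $k$ with $|k-k_n|\le k_n/4$, while $\widehat{S_rq_n}(l)=O(2^{-n})$ for $|l|>k_n/4$. So the law with index $r$ holds if and only if $N_r(q_n)\to0$. It holds for $r=\nu$ and fails for $r=\mu$.

**Example 3: CEP, PACF and IPACF together do not imply SDF.** Take
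$$x_k=\frac1{\log(k+1)}\sum_{n\ge1}2^{-n}\cos(k/n).$$
Then
$$\log(f/f^0)=\sum_{n\ge1}2^{-n}\{V(\lambda-1/n)+V(\lambda+1/n)\},\qquad V(\lambda)=\sum_{k\ge1}\frac{\cos k\lambda}{k\log(k+1)}.$$
By partial summation, $V$ is continuous away from the origin and equals $\log\log(1/|\lambda|)+O(1)$ near it. So $f/f^0$ is bounded below, and by Jensen's inequality it lies in every $L^p$ with $p<\infty$. Hence $f$ and $1/f$ are integrable. Since $f$ is essentially unbounded near every point $1/n$, SDF fails.

CEP clearly holds. In $(s\star x)_k$, replacing $\log(k-j+1)$ by $\log(k+1)$ causes an error $O(1/\log k)$. What remains is also $O(1/\log k)$, because the Fourier partial sums of $s$ are uniformly bounded. The same is true for $\bar s$, so PACF and IPACF hold by Theorem 2.

**Example 4: ACF and SDF together do not imply MA.** Choose $a$ with $\max(\frac12,1-2d)<a<1-d$. Let $\psi=(1-z)^{-d}\theta(z)$, where
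$$\theta(z)=1+\sum_{n\ge1}4^{-na}z^{4^n}.$$
This function is continuous and has no zeros on the closed disc, so SDF holds. The coefficients $r_j$ of $|\theta|^2$ satisfy $\sum_{|j|>k}|r_j|=O(k^{-a})=o(k^{2d-1})$. Hence
$$\gamma(k)=\sum_jr_j\gamma^0(k-j)\sim\theta(1)^2\gamma^0(k).$$
But $\psi_k\ge k^{-a}$ at $k=4^n$, so MA fails.

**Example 5: SDF does not imply ACF.** If $f=|1-z^2|^{-2d}$, then SDF holds and $\gamma(k)=0$ at every odd lag.

**Proof of Theorem 1.** Parts (a) and (b) are Theorem 5, part (c) is contained in Theorem 4, and part (d) follows from (11).

IACF implies all the other laws. AR implies all except IACF, which is excluded by Example 1. By Example 2, none of PACF, IPACF and CEP implies another of the three, and so none implies AR or IACF. By Example 3, none implies SDF. Since each of the three implies MA, it follows that MA implies no other law except ACF.

By Example 4, ACF does not imply MA. Being a consequence of MA, it implies no other law either. Finally, every law other than SDF implies ACF, so by Example 5 SDF implies none of them. ◇

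## 6. CONCLUDING REMARKS

The two kinds of hyperbolic decay are not symmetric under duality. For an antipersistent series whose spectral density vanishes exactly at the origin, the description in McLeod (1998) is correct. The autocovariance law determines the asymptotic form of both sets of coefficients and of the dual autocovariances, and Theorem 6 gives the growth exponent of the generalized variance.

For strongly persistent series, Theorems 1, 5 and 6 of that paper need further hypotheses. In Example 4 the autocovariances and the spectral density are both asymptotic to pure powers. Yet, by Theorem 1 above, all six of the other laws fail.

The classification concerns implications from one law to another, with the memory located at frequency zero. Seasonal memory and overdifferenced series with $d\le-\frac12$ have not been treated.
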